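# Fitting Several Flats to Points Is Doubly Exponential in the Parameters, Assuming ETH

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the time needed to approximate the union of $j$ $k$-flats that best fits $n$ rational points in $\mathbb{R}^d$, in terms of $j$, $d$, and the bit length $L$ of the input. Whether the optimum is zero can be decided in $j^{O(jd)}L^{O(1)}$ time. We show that, under the Exponential Time Hypothesis (ETH), approximation is much harder. For $j$ hyperplanes in dimension $d=j$, no algorithm achieves even a factor of $2^n$ in $2^{2^{o(j)}}L^{O(1)}$ time. This holds for the maximum distance, the sum of distances, and the sum of squared distances. The hard instances have coordinates of $n^{O(1)}$ bits. Conversely, for the maximum distance and fixed $\varepsilon$, we give a Monte Carlo $(1+\varepsilon)$-approximation that takes $2^{2^{(jd)^{O(1)}}}L^{O(1)}$ time. It also handles outliers, provided that their number may grow by a factor of $1+\varepsilon$.

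## 1 Introduction

Da Fonseca [14] showed that the best $k$-flat for $m$ out of $n$ points can be approximated in time whose exponent depends on $k$ alone. Data with several linear components call for several flats, and the resulting problem is known as *projective clustering*. We ask how its complexity grows with the number of flats and their dimension.

A *shape* $S$ is a union of $j$ $k$-flats in $\mathbb{R}^d$, where $0\le k<d$. The input $P$ consists of $n$ rational points, with repetitions allowed, and has bit length $L$. As in [14], the *cost* of $S$ with $z=n-m$ outliers is the least $r\ge0$ such that at most $z$ points are farther than $r$ from $S$. When $z=0$ we also consider the *$\ell_q$ cost*, which is the $\ell_q$ norm of the vector of distances to $S$. The values $q=1,2,\infty$ give the median, means, and center problems. Running times count bit operations.

**Our results.** Our main result is a lower bound under the Exponential Time Hypothesis (ETH) [17]. The hypothesis states that, for some $c>0$, 3-SAT on $N$ variables cannot be solved in $O(2^{cN})$ time. Take $k=d-1$, no outliers, and any $q\in[1,\infty]$. We show that the optimum cannot be approximated within a factor of $2^n$ in any of the following running times (Theorem 2.5).

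- $2^{2^{o(j)}}L^{O(1)}$, when $d=j$.
- $2^{o(j^\ell)}L^{O(1)}$, in the fixed dimension $d=12\ell+21$, for any integer $\ell\ge1$.
- $2^{o(d^\ell)}L^{O(1)}$, for the fixed number $j=4\ell+7$ of flats, for any integer $\ell\ge 1$.
- $2^{j^{O(1)}}L^{o(j^2/\log^2 j)}$, when $d=j$.

In particular, under ETH projective clustering has no approximation scheme with running time $2^{(jk/\varepsilon)^{O(1)}}L^{O(1)}$. For $q=\infty$, trying the $n^{j(k+1)}$ shapes spanned by input points gives a $(k+2)$-approximation. By the last item, this exponent is optimal for $d=j$ up to a factor of $O(\log^2 j)$, among algorithms that are singly exponential in the parameters. Our instances have coordinates of $n^{O(1)}$ bits, and we prove nothing about small integer coordinates.

We also show that two exponentials suffice for the cost of [14] (Theorem 3.4). For $B$-bit coordinates, a Monte Carlo algorithm takes time
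$$2^{(2/\varepsilon)^{(jd)^{O(1)}}}\cdot n\,(B+\log n)^{O(1)}$$
and finds a shape that is within $1+\varepsilon$ times the optimum of all but $(1+\varepsilon)z$ points. For $z=0$ this is an ordinary $(1+\varepsilon)$-approximation. Hence, for $d=j$ and fixed $\varepsilon$, the two bounds differ only by a polynomial in the top exponent.

**Related work.** Linear-time schemes that are singly exponential in the parameters are known for $k=0$ [2, 18], and for one subspace with finite $q$ [23]. Ding and Xu [10] obtain such a scheme for all $j$ and $k$ with finite $q$, but it discards a constant fraction of the points. For the center problem with a fixed number of lines in fixed dimension, there is a near-linear scheme [1]. For two lines in the plane, there is a linear one [6].

For general $j$ and $k$, the schemes of [9, 16] have an exponent of $n$ that grows with the parameters. Har-Peled [15] proved that coresets do not exist even for two planes in $\mathbb{R}^3$. They do exist for integer points [11, 24, 25], but their size bounds involve the number of bits raised to a power that depends on the parameters.

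The standard proofs of inapproximability show that it is hard to decide whether the optimum is zero. This is the case for the lower bounds with outliers [13, 14], for NP-hardness in the plane [21], and for W[2]-hardness in $j$ when $d$ is unbounded [4]. That approach cannot give our result, since without outliers a search tree with $j^{O(jd)}$ nodes decides whether the optimum is zero [19]. Doubly exponential lower bounds under ETH are known for some graph problems, such as edge clique cover [8].

Section 2 proves the lower bound, and Section 3 gives the algorithm. Section 4 lists the questions that remain.

## 2 Lower Bound

The reduction has three parts.

1. Simulate, with hyperplanes, formulas whose literals say that a real variable lies in an interval.
2. Force a choice among $2^{2^\ell}$ values with only $O(\ell)$ real variables, by recording each choice and then reusing the same variables at a smaller scale.
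3. Use a few such choices to guess a truth assignment.

Fix a power of two $g\ge16$. We work with real variables called *registers*, which are partitioned into *blocks*. A *literal* $[x;c,\delta]$ consists of a register $x$, a center $c$, and a radius $\delta>0$. An assignment *satisfies* it if $|x-c|\le\delta$, and *refutes* it if $|x-c|>g\delta/4$.

A *clause* is a set of literals with at most one literal from each block. It is satisfied if some literal is satisfied, and refuted if all its literals are refuted. Thus the empty clause is always refuted. We write $C\vee C'$ for the union of two clauses. A *formula* is a list of clauses, and it is satisfied if all of them are.

**Lemma 2.1.** *Let $j'=\lfloor j/w\rfloor\ge1$, $d'=\lfloor d/w\rfloor-2\ge1$, and $\Gamma=d(jd+1)^{d-1}$. Let $\Psi$ be a formula with $w$ blocks of at most $j'd'$ registers each. Suppose that its centers and radii are multiples of $\rho$ in $[-1,1]$, where $1/\rho$ is a positive integer. In time polynomial in $|\Psi|$, $j$, $d$, and $\log(g/\rho)$, we can construct $|\Psi|+j^2d$ rational points in $\mathbb{R}^d$ with the following properties.*

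*(i) If an assignment with values in $[-1,1]$ satisfies $\Psi$, then the points are within distance $\Gamma$ of a union of $j$ hyperplanes.*

*(ii) If the points are within distance $g/(48j\Gamma)$ of a union of $j$ hyperplanes, then some assignment refutes no clause of $\Psi$.*

*Proof.* Give block $i$ its own $d'+2$ coordinate vectors $s_i,t_i,e_{i,1},\dots,e_{i,d'}$. Create $j$ *labels* $(i,\alpha)$, at least $j'$ for each block $i$, numbered $\alpha=1,2,\dots$ within the block. Give the registers of block $i$ distinct names $x_{i,\alpha,l}$ with $1\le l\le d'$, and treat unused names as dummy registers. For an assignment $x$, define
$$\nu_{i,\alpha}(x)=s_i+\alpha t_i+\frac1{gd}\sum_l x_{i,\alpha,l}\,e_{i,l}.$$

Each clause $C$ gives a point $p_C=\sum_i p_{C,i}$. If $C$ has the literal $[x_{i,\alpha,l};c,\delta]$ in block $i$, set
$$p_{C,i}=\frac{gd\,e_{i,l}-c\,s_i}{\delta}+\frac g\rho\,(t_i-\alpha s_i).$$
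If $C$ has no literal in block $i$, set $p_{C,i}=(g/\rho)t_i$. In these two cases, respectively, every label $(i,\alpha')$ has
$$\langle\nu_{i,\alpha'}(x),p_C\rangle=\frac{x_{i,\alpha',l}-c}{\delta}+\frac g\rho(\alpha'-\alpha)\qquad\text{or}\qquad\langle\nu_{i,\alpha'}(x),p_C\rangle=\frac g\rho\,\alpha'.\tag{1}$$

Let $H$ be the maximum of $gd$ and all the norms $\|p_C\|_1$. For each label $(i,\alpha)$, let $v_1,\dots,v_{d-1}$ be the following vectors:

- $gd\,e_{i,l}$, for $1\le l\le d'$;
- $H(t_i-\alpha s_i)$;
- $He$, for each coordinate vector $e$ not given to block $i$.

Add the $jd$ *anchors* $\sum_{h=1}^{d-1}\tau^hv_h$, for $\tau=1,\dots,jd$.

For (i), set the dummy registers to zero and take the hyperplanes through the origin with normals $\nu_{i,\alpha}(x)$. These normals have length at least 1. By (1), each $p_C$ is within distance 1 of the hyperplane of a satisfied literal. For the vectors of label $(i,\alpha)$ we have $|\langle\nu_{i,\alpha}(x),v_h\rangle|\le1$, so its anchors are within distance $\Gamma$ of its hyperplane.

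For (ii), fix a label $(i,\alpha)$. Some hyperplane $\langle\nu,p\rangle=\nu_0$ of the union, with $\|\nu\|=1$, is within distance $g/(48j\Gamma)$ of $d$ anchors of this label. The polynomial $-\nu_0+\sum_h\langle\nu,v_h\rangle\tau^h$ has degree less than $d$, and it is at most $g/(48j\Gamma)$ in absolute value at $d$ integers in $[1,jd]$. Lagrange interpolation gives
$$|\nu_0|,\ |\langle\nu,v_h\rangle|\le g/(48j).$$
Hence $\langle\nu,t_i-\alpha s_i\rangle$, and all coordinates of $\nu$ other than those of $s_i$ and $t_i$, are at most $1/(48jd)$ in absolute value. It follows that $1\le\|\nu\|_1\le2j|\langle\nu,s_i\rangle|+1/2$, so $|\langle\nu,s_i\rangle|\ge1/(4j)$.

These bounds show that the hyperplane determines $i$. It also determines $\alpha$, which is the integer nearest to $\langle\nu,t_i\rangle/\langle\nu,s_i\rangle$. The $j$ labels therefore use all $j$ hyperplanes, one each.

Rescale the equation of the hyperplane of $(i,\alpha)$ so that $\langle\nu,s_i\rangle=1$. Now $\|\nu\|\le4j$ and $|\nu_0|,|\langle\nu,v_h\rangle|\le g/12$. Define $x_{i,\alpha,l}=gd\langle\nu,e_{i,l}\rangle$. Then $|x_{i,\alpha,l}|\le g/12$, and every coordinate of $\nu-\nu_{i,\alpha}(x)$ is at most $g/(12H)$ in absolute value.

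Let $C$ be a clause, and let $(i,\alpha')$ label a hyperplane within distance $g/(48j\Gamma)$ of $p_C$. Then
$$|\langle\nu_{i,\alpha'}(x),p_C\rangle|\le|\langle\nu,p_C\rangle-\nu_0|+|\nu_0|+\frac{g\|p_C\|_1}{12H}\le\frac g4.$$
The first fraction in (1) is at most $(g/12+1)/\rho$ in absolute value, and $g/\rho-(g/12+1)/\rho>g/4$. So $C$ has a literal in block $i$, and $\alpha'=\alpha$. By (1), this literal is not refuted. □

**Recording a value.** Our clauses have no negation, but we need to say that a recorded value is *not* $a$. We use two geometric progressions that run in opposite directions, an idea from Har-Peled's example without coresets [15].

A *latch* of capacity $M$ is a pair of registers $u,v$ in different blocks. For $a\in[M]=\{1,\dots,M\}$, write $\bar a=M+1-a$ and define the clauses
$$U_a=[u;g^{-a},g^{-a-1}],\qquad V_a=[v;g^{-\bar a},g^{-\bar a-1}],\qquad G_a=[u;0,2g^{-a-1}]\vee[v;0,2g^{-\bar a-1}].$$
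The latch *holds* $a$ if $u$ and $v$ are within $g^{-M-1}$ of $g^{-a}$ and $g^{-\bar a}$, respectively.

**Lemma 2.2.** *If the latch holds $a$, then $U_a$, $V_a$, and every $G_b$ with $b\ne a$ are satisfied. If neither $U_a$ nor $V_a$ is refuted, then $G_a$ is refuted.*

*Proof.* Suppose that the latch holds $a$. Then $U_a$ and $V_a$ are satisfied because $a,\bar a\le M$. If $b<a$, then $|u|\le2g^{-a}\le2g^{-b-1}$. If $b>a$, the same argument applies to $v$.

If $U_a$ is not refuted, then $u\ge\frac34g^{-a}>\frac g4\cdot2g^{-a-1}$, so the first literal of $G_a$ is refuted. The second literal is symmetric. □

**Forcing a choice.** Let $M\ge2$ and $\rho=g^{-2M}$. An *$M$-selector* consists of a formula $\Phi$, clauses $E_1,\dots,E_M$, and assignments $\theta_1,\dots,\theta_M$ with the properties below. Informally, $E_a$ says that $a$ was not chosen. We write $I$ for the cube of assignments with values in $[-1,1]$.

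- (S1) Every assignment refutes a clause of $\Phi$ or one of the $E_a$.
- (S2) The cube $\theta_a+\rho I$ is contained in $I$, and all its points satisfy $\Phi$ and every $E_b$ with $b\ne a$.
- (S3) We have $|\Phi|+M\le M^4$. All centers, radii, and coordinates of the $\theta_a$ are multiples of $\rho$ in $[-1,1]$.

One register gives a 2-selector: take $\Phi$ empty, $E_1=[x;\frac12,\frac1g]$, $E_2=[x;-\frac12,\frac1g]$, $\theta_1=-\frac12$, and $\theta_2=\frac12$. The next lemma produces the doubly exponential growth.

**Lemma 2.3.** *For every integer $R\ge2$, an $M$-selector can be turned into an $M^R$-selector by adding four blocks of at most $R$ registers each.*

*Proof.* Add latches $1,\dots,R$, where latch $i$ has capacity $M^i$. Odd latches use two of the new blocks, and even latches use the other two. Identify the values of latch $i$ with the strings $\sigma\in[M]^i$. This defines $U_\sigma,V_\sigma,G_\sigma$ for $1\le|\sigma|\le R$. For the empty string, let $G_\sigma$ be the empty clause.

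Define maps $Z_\sigma$ on assignments to the old registers. The empty string gives the identity, and
$$Z_{\sigma a}(x)=Z_\sigma(\theta_a+\rho x).$$
By (S2), $Z_{\sigma a}(I)\subseteq Z_\sigma(I)$. The map $Z_\sigma$ acts on each register by a translation and a scaling by $\rho^{|\sigma|}$. For an old clause $C$, obtain $C^\sigma$ by replacing each interval with its image under this action. Then $x$ satisfies or refutes $C^\sigma$ exactly when $Z_\sigma^{-1}(x)$ does the same to $C$.

For each $\sigma$ with $|\sigma|<R$, the new formula $\Phi'$ contains the clauses
$$G_\sigma\vee C^\sigma\quad(C\in\Phi),\qquad G_\sigma\vee E_a^\sigma\vee U_{\sigma a},\qquad G_\sigma\vee E_a^\sigma\vee V_{\sigma a}\quad(a\in[M]).$$
Each has at most one literal per block, because consecutive latches use different blocks. For $|\sigma|=R$, set $E'_\sigma=G_\sigma$. The assignment $\theta'_\sigma$ equals $Z_\sigma(0)$ on the old registers, and it sets latch $i$ exactly to the pair of values that encodes the first $i$ symbols of $\sigma$.

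For (S1), suppose that $x$ refutes no clause of $\Phi'$. We show by induction that it refutes some $G_\sigma$ of each length up to $R$. This is trivial for length 0. Suppose that $x$ refutes $G_\sigma$, with $|\sigma|<R$. Then it refutes no $C^\sigma$ with $C\in\Phi$. By (S1) for $Z_\sigma^{-1}(x)$, it refutes some $E_a^\sigma$. Therefore it refutes neither $U_{\sigma a}$ nor $V_{\sigma a}$, and by Lemma 2.2 it refutes $G_{\sigma a}$.

For (S2), let $\rho'=g^{-2M^R}$. Since $M^{R-1}\ge R$, both $\rho^R$ and $g^{-M^R-1}$ are multiples of $\rho'$. Let $x$ be within $\rho'$ of $\theta'_\omega$ in every register, where $|\omega|=R$. Its old registers lie in $Z_\omega(I)$, each latch holds the corresponding prefix of $\omega$, and all values lie in $[-1,1]$.

If $\sigma$ is not a prefix of $\omega$, then $G_\sigma$ is satisfied. This takes care of the clauses of $\Phi'$ created for $\sigma$, and of $E'_\sigma$ when $|\sigma|=R$. Now let $\sigma a$ be a prefix of $\omega$. Then $Z_\sigma^{-1}(x)\in\theta_a+\rho I$, so $x$ satisfies all $C^\sigma$ and all $E_b^\sigma$ with $b\neq a$. It also satisfies $U_{\sigma a}$ and $V_{\sigma a}$. Hence it satisfies all clauses created for $\sigma$.

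For (S3), there are at most $2M^{R-1}$ strings of length less than $R$. Thus
$$|\Phi'|+M^R\le4M^{R+3}+M^R\le M^{R+6}\le M^{4R}.$$
The numbers attached to old registers are multiples of $\rho^R$, and those attached to latches are multiples of $g^{-M^R-1}$. All lie in $[-1,1]$. □

**Encoding 3-SAT.** By a *$2^n$-approximation* we mean a number between the optimum and $2^n$ times the optimum.

**Lemma 2.4.** *Let $\ell,r\ge1$ and $R\ge2$ be integers, and let $w=4\ell+7$. Suppose that $\lfloor j/w\rfloor(\lfloor d/w\rfloor-2)\ge rR$. Given a 3-CNF formula with at most $rR^\ell$ variables, we can construct in $(2^{R^\ell}jd)^{O(1)}$ time a set of $n$ points in $\mathbb{R}^d$, with coordinates of $n^{O(1)}$ bits, such that the following holds. For every $q\in[1,\infty]$, a $2^n$-approximation of the optimal $\ell_q$ cost for $j$ hyperplanes decides whether the formula is satisfiable.*

*Proof.* Let $M=2^{R^\ell}$. Applying Lemma 2.3 $\ell$ times gives an $M$-selector with $4\ell+1$ blocks of at most $R$ registers. Take $r$ copies $(\Phi^i,E^i_a,\theta^i_a)$ on disjoint registers in the same blocks. Split the Boolean variables, padded if necessary, into $r$ groups of size $R^\ell$. Identify the truth assignments of each group with $[M]$.

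Add six blocks. For $i\le r$ and $h\in\{1,2,3\}$, place a latch $(i,h)$ of capacity $M$ in the $h$-th pair of these blocks. The formula $\Psi$ consists of the following clauses.

- All clauses of all the $\Phi^i$.
- The clauses $E^i_a\vee U^{i,h}_a$ and $E^i_a\vee V^{i,h}_a$, for all $i,h,a$.
- For each Boolean clause, whose three literals lie in groups $i_1,i_2,i_3$ (not necessarily distinct), the clauses $G^{i_1,1}_{a_1}\vee G^{i_2,2}_{a_2}\vee G^{i_3,3}_{a_3}$ for all triples such that each $a_h$ falsifies the $h$-th literal.

Suppose that $a(1),\dots,a(r)$ is a satisfying truth assignment. Use $\theta^i_{a(i)}$ in copy $i$, and let its three latches hold $a(i)$. This satisfies the first two kinds of clauses. In a clause of the third kind, some $a_h$ differs from $a(i_h)$, so that clause is satisfied by Lemma 2.2.

Conversely, suppose that an assignment refutes no clause of $\Psi$. By (S1), it refutes some $E^i_{a(i)}$ in each copy. By the clauses of the second kind and Lemma 2.2, it refutes every $G^{i,h}_{a(i)}$. If $a(1),\dots,a(r)$ falsified a Boolean clause, a clause of the third kind would be refuted. So the Boolean formula is satisfiable.

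Apply Lemma 2.1 with $\rho=g^{-2M}$. The number of points does not depend on $g$, and it satisfies $\max(M,jd)\le n\le(Mjd)^{O(1)}$. Let $g$ be the least power of two above $48j\Gamma^2n2^n$. If the Boolean formula is satisfiable, the optimal $\ell_q$ cost is at most $n\Gamma$. Otherwise it is at least $g/(48j\Gamma)>2^nn\Gamma$. Finally, $\log(g/\rho)=(2M+1)\log g=n^{O(1)}$, which gives the bounds on bit length and time. □

It remains to choose the parameters. For randomized algorithms, the theorem holds under the randomized version of ETH.

**Theorem 2.5.** *Assume ETH, and fix $q\in[1,\infty]$. No algorithm computes a $2^n$-approximation of the optimal $\ell_q$ cost of fitting $j$ hyperplanes to $n$ rational points in $\mathbb{R}^d$, of total bit length $L$, in time*

*(a) $2^{2^{o(j)}}L^{O(1)}$ on instances with $d=j$;*

*(b) $2^{o(j^\ell)}L^{O(1)}$ on instances with $d=12\ell+21$, for any fixed integer $\ell\ge1$;*

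*(c) $2^{o(d^\ell)}L^{O(1)}$ on instances with $j=4\ell+7$, for any fixed integer $\ell\ge1$;*

*(d) $2^{j^{O(1)}}L^{o(j^2/\log^2j)}$ on instances with $d=j$.*

*Proof.* Consider a 3-CNF formula with $N$ variables, for large $N$. For (a), (b), and (c), let $r$ be a constant and apply Lemma 2.4 as follows.

- For (a), take $R=2$, $\ell=\lceil\log_2(N/r)\rceil$, and $j=d=3rw=O(r\log N)$.
- For (b), take $R=\lceil(N/r)^{1/\ell}\rceil$, $d=3w$, and $j=wrR$.
- For (c), take the same $R$, with $j=w$ and $d=w(rR+2)$.

In each case $N/r\le R^\ell\le2N/r$, and the factor of the running time that depends on $j$ and $d$ is $2^{o(N)}$. We would thus solve 3-SAT in $2^{CN/r+o(N)}$ time, with $C$ independent of $r$. A large $r$ contradicts ETH.

For (d), suppose that the first factor is $2^{O(j^C)}$ with $C\ge1$. Take
$$j=d=\lceil N^{1/(C+2)}\rceil,\qquad r=\lfloor(j/(10\log_2N))^2\rfloor,\qquad R=2,\qquad\ell=\lceil\log_2(N/r)\rceil.$$
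For large $N$ we have $w\le5\log_2N$, so Lemma 2.4 applies. Since $N/r\ge N^{1/3}$, both $L$ and the construction time are $2^{O(N/r)}$. Since $r=\Theta(j^2/\log^2j)$, the total time is $2^{o(N)}$, again a contradiction. □

## 3 Approximate Algorithm

We return to arbitrary $k<d$ and to the cost with $z$ outliers. The algorithm has three steps.

1. Compute many shapes, each nearly optimal apart from a set of exceptional points, so that no point is exceptional often.
2. Represent every flat by a point in a space of dimension $O(d^2)$.
3. Find a subfamily of the shapes, and one new shape that is near every point that is near a fair fraction of the subfamily.

For a finite set $Q\subset\mathbb{R}^D$ and $\kappa\ge1$, define
$$\operatorname{hull}_\kappa(Q)=\Big\{\sum_{p\in Q}\lambda_pp\ :\ \sum\lambda_p=1,\ \sum|\lambda_p|\le\kappa\Big\}.$$
Apply the separation theorem to the convex hull of the vectors $\pm(p,1)$. It shows that $c\in\operatorname{hull}_\kappa(Q)$ if and only if $|f(c)|\le\kappa$ for every affine function $f$ with $|f|\le1$ on $Q$.

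We also use the following consequence of Cramer's rule. Take a simplex with vertices in $Q$ that has maximum volume within the affine hull of $Q$. Then all barycentric coordinates of all points of $Q$ lie in $[-1,1]$.

The next lemma is a weak form of the same-type lemma [3, 5]. We include a proof to make the dependence on $D$ explicit.

**Lemma 3.1.** *For $N\ge2$ and $D\ge1$ there is $r=N^{O(D^2)}$ with the following property. Any $r$ points in general position in $\mathbb{R}^D$ contain $N$ disjoint pairs such that no hyperplane meets more than $D$ of the corresponding segments.*

*Proof.* Let $\eta=(4N)^{-D-1}$, $t=\eta^{-2}$, $u=(t+1)^D+1$, and $r=4tuD$. Call a pair *short* if at most $\eta r^D$ ordered $D$-tuples of distinct points span a hyperplane that meets its segment.

Any $u$ of the points include a short pair. To see this, draw $t$ hyperplanes spanned by independent random $D$-tuples. The probability that one of them contains one of the $u$ points is at most $tuD/r=1/4$. The probability that all of them miss the segment of some non-short pair of these points is at most $u^2e^{-1/\eta}\le1/4$. If neither event occurs, then two of the $u$ points share one of the at most $(t+1)^D$ open cells, and they form a short pair.

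We can therefore find $r/4$ disjoint short pairs greedily. Choose $N$ of them at random. A *conflict* consists of a chosen pair and endpoints of $D$ other chosen pairs, one from each, whose hyperplane meets the segment of the first pair. The expected number of conflicts is at most $(r/4)\,\eta r^D(4N/r)^{D+1}<1$. Fix a choice with no conflict.

Take one endpoint from each of $D+1$ chosen pairs. Exchanging an endpoint with its partner does not change their orientation. The orientation determinant is affine in each point, so it is nonzero on the whole product of the $D+1$ segments. Hence no hyperplane meets them all. □

**A common median.** Step 3 rests on the following lemma. It is related to Pór's theorem on subsequences of vector sequences [22], whose proof uses Ramsey's theorem for hypergraphs. We need only one step of the Erdős–Rado construction [12] for each reduction in dimension, and this keeps the bound doubly exponential.

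**Lemma 3.2.** *Let $0<\beta,\delta\le1/2$, let $h\ge2jD^2/\beta$ be an integer, and let $T=\lceil(h+1)\beta^{-jD-1}\rceil$. There is $N^*$, with $\log N^*\le T^{O(jD^2)}\log(1/\delta)$, such that the following holds. For any finite set $X$ with $|X|\ge N^*$ and any maps $\varphi_1,\dots,\varphi_j:X\to\mathbb{R}^D$, there are $Y\subseteq X$ with $h\le|Y|\le T$ and points $c_1,\dots,c_j$ such that*
$$c_i\in\operatorname{hull}_{1+\delta}(\varphi_i(Y'))\quad\text{for all } i \text{ and all } Y'\subseteq Y \text{ with } |Y'|\ge2\beta|Y|.$$

*Proof.* Let $\gamma=\delta/(2jD)$, $\kappa=1+\gamma$, and $K=1+2/\gamma$. We allow maps $\varphi_i:X\to\mathbb{R}^{D_i}$ with $0\le D_i\le D$, and prove the following claim by induction on $s=\sum_iD_i$.

> There is $N_s$ such that, if $|X|\ge N_s$, then there are $Y\subseteq X$ with $h\le|Y|\le T$ and points $c_i$ with $c_i\in\operatorname{hull}_{\kappa^s}(\varphi_i(Y'))$ whenever $Y'\subseteq Y$ and $|Y'|\ge\beta|Y|+2Ds$.

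The case $s=jD$ gives the lemma, since $\kappa^{jD}\le1+\delta$ and $2jD^2\le\beta h$. For $s=0$, take $N_0=h$.

Let $s\ge1$. There are finitely many choices of $Y$, and the points $c_i$ stay bounded under small perturbations of the maps. So the conclusion is preserved under limits, and we may assume that each $\varphi_i$ with $D_i\ge1$ puts $X$ in general position. Let $r=N_{s-1}^{O(D^2)}$ be large enough for Lemma 3.1 to give $N_{s-1}$ pairs in every dimension up to $D$.

*Case 1: for some $i$ and some affine function $f$, there are $r$ elements on which the values of $|f\circ\varphi_i|$ are nonzero and differ pairwise by a factor of at least $K$.*

Apply Lemma 3.1 to their images under $\varphi_i$, obtaining $N_{s-1}$ pairs $(x,x')$. Let $\pi(x)$ be the point where $f$ vanishes on the line through $\varphi_i(x)$ and $\varphi_i(x')$. Its two affine coefficients have absolute sum at most $(K+1)/(K-1)=\kappa$. The map $\pi$ takes values in a hyperplane. We can thus apply the induction hypothesis to the first elements of the pairs, with $\pi$ in place of $\varphi_i$.

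The resulting $Y$ and $c_1,\dots,c_j$ need to be checked only for the index $i$. Let $|Y'|\ge\beta|Y|+2Ds$, and let $\psi$ be affine with $|\psi|\le1$ on $\varphi_i(Y')$. At most $2D$ of the segments meet the set $\psi=\pm1$, unless $\psi$ is constant, in which case there is nothing to prove. For all other $x\in Y'$ we have $|\psi(\varphi_i(x'))|\le1$, and hence $|\psi(\pi(x))|\le\kappa$. There are at least $\beta|Y|+2D(s-1)$ such elements, so $|\psi(c_i)|\le\kappa^s$, as required.

*Case 2: there are no such $i$ and $f$.*

Choose $\tau=(\gamma/D)^{O(D)}$ so that $\tau'=2(D+1)\tau$ satisfies
$$2\tau'\,3^D(D+1)!<(\gamma/4)^{D+1}.\tag{2}$$
Suppose that $f\circ\varphi_i$ does not vanish on a set $Z\subseteq X$. A greedy scan covers its absolute values by fewer than $r$ intervals of the form $[\lambda,K\lambda)$. Let $W=2r\lceil K/\tau\rceil$. By the pigeonhole principle, on some $|Z|/W$ elements of $Z$ the function has constant sign and varies by a factor of at most $1+\tau$. We call passing to this subset a *refinement* by $f$.

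Start with $Z=X$, and repeat the following step for $t=1,\dots,T$. Remove an element $x_t$ from $Z$. Then, for every $i$ with $D_i\geq1$ and every hyperplane spanned by the $\varphi_i$-images of $x_t$ and $D_i-1$ earlier elements, refine $Z$ by an equation of that hyperplane. By general position, the equation does not vanish on $Z$. There are at most $jT^D$ refinements, so $N_s=TW^{jT^D}$ elements suffice.

Let $Y_0=\{x_1,\dots,x_T\}$. For $a=0,\dots,s$, let $y_a$ be the last element of $Y_a$, and try $Y=Y_a\setminus\{y_a\}$ with $c_i=\varphi_i(y_a)$. If this choice fails, there are an index $i_a$ and a set $Y_{a+1}\subseteq Y_a\setminus\{y_a\}$ with
$$|Y_{a+1}|\ge\beta|Y_a|\qquad\text{and}\qquad\varphi_{i_a}(y_a)\notin\operatorname{hull}_\kappa(\varphi_{i_a}(Y_{a+1})).$$
In particular $D_{i_a}\ge1$. By the choice of $T$, all these sets have more than $h$ elements.

Suppose that all $s+1$ attempts fail. Then some index $i$ occurs $E=D_i+1$ times, say at $a_1<\dots<a_E$. From now on, identify elements with their images under $\varphi_i$. For each $a$ with $i_a=i$, we construct an affine function $f_a$ such that
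$$|f_a|\le1/\kappa\text{ on }Y_{a+1},\qquad|f_a(x)-1|\le\tau'\text{ for }x=y_a\text{ and all later }x\in Y_0.\tag{3}$$

Let $b_0,\dots,b_{D_i}$ be the barycentric coordinates of a maximum-volume simplex of $Y_{a+1}$. They are at most 1 in absolute value on $Y_{a+1}$. Each vanishes on a hyperplane spanned by elements earlier than $y_a$. The refinements therefore give $|b_l(x)-b_l(y_a)|\le\tau|b_l(y_a)|$ for all $x$ later than $y_a$.

If some $|b_l(y_a)|\ge2$, take $f_a=b_l/b_l(y_a)$. Otherwise, choose an affine $f$ with $|f|\le1$ on $Y_{a+1}$ and $f(y_a)>\kappa$. It is a combination of the $b_l$ with coefficients in $[-1,1]$, so $|f(x)-f(y_a)|\le\tau'$ for later $x$. Take $f_a=f/f(y_a)$. In both cases (3) holds.

Consider the $E\times E$ matrix with entries
$$A_{e,e'}=f_{a_e}(y_0)-f_{a_e}(y_{a_{e'}+1}),$$
where $y_{s+1}$ denotes the last element of $Y_{s+1}$. Its entries are linear forms evaluated at vectors of $\mathbb{R}^{D_i}$, so its rank is less than $E$.

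On the other hand, (3) shows that the entries with $e'<e$ are at most $2\tau'$ in absolute value. The diagonal entries are at least $1-\tau'-1/\kappa\ge\gamma/4$, and all entries are at most 3 in absolute value. Every permutation other than the identity uses an entry with $e'<e$. By (2), the determinant is nonzero. This contradiction proves the claim.

Finally, $\log N_s\le T^{O(D)}(\log N_{s-1}+\log(1/\delta))$. Iterating $jD$ times bounds $N^*=N_{jD}$. □

**Small instances.** Samples are solved by exhaustive search. As in [14], flats through input points give a rough approximation, and a grid improves it. For the rest of this section, running times omit factors polynomial in $B+\log n$.

**Lemma 3.3.** *For a multiset with $b$ distinct points and any given number of outliers, a $(1+\delta)$-approximate shape with rational flats can be computed in $b^{jd+1}(2d/\delta)^{O(jd^2)}$ time.*

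*Proof.* Let $c$ be the optimal cost, and consider the inliers assigned to one optimal flat. Project them onto the flat, and take a maximum-volume simplex of the projections. It has at most $k+1$ vertices. If each vertex moves by at most $e$, the flat spanned by the moved vertices is within $c+(k+1)e$ of all these inliers.

Moving the vertices back to their input points shows that the best shape spanned by input points has cost $c'$ with $c\le c'\le(k+2)c$. Here flats of lower dimension are extended arbitrarily. If $c'=0$, we are done. Otherwise, take a rational grid whose cell diameter is between one half of $\delta c'/(d(d+1))$ and that value. Try all shapes whose flats are spanned by at most $k+1$ grid vertices within distance $2c'$ of the input. There are $b(2d/\delta)^{O(d)}$ such vertices, and one of these shapes has cost at most $(1+\delta)c$. □

**Computing many shapes.** Let $\mathrm{opt}$ be the optimal cost with $z$ outliers, and set
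$$\delta=1/\lceil10/\varepsilon\rceil,\qquad z'=\lfloor(1+\delta)z\rfloor,\qquad D=(d-k)(d+1),\qquad H=2(jd+1).$$
We will apply Lemma 3.2 with $\beta=\delta/(2j)$ and $h=\max(2jD^2/\beta,\,H/\delta)$. The algorithm runs for $N=N^*(2d/\delta)^{Cjd^2}$ rounds, for a sufficiently large constant $C$. Both $T$ and $\log N$ are at most $(2/\varepsilon)^{(jd)^{O(1)}}$.

The rounds are a variant of Clarkson's reweighting [7]. Each point has a *level*, initially 0. Let $\eta=1/(2N\lceil n^{1/H}\rceil)$, and let $b$ be a sample size fixed below. Round $t$ is as follows.

1. For each level $i$, let $P_i$ be its current points and let $\mu_i=\lfloor|P_i|/b\rfloor$. If $\mu_i>0$, replace some $\mu_ib$ points of $P_i$ by $b$ independent uniform samples from them, each with multiplicity $\mu_i$. Together with the points not replaced, this gives a multiset $Q$. Apply Lemma 3.3 to $Q$ with $z'$ outliers.
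2. Perform step 1 independently $\lceil(2/\delta)\ln(4N)\rceil$ times. Let $S_t$ be the shape with the least cost on its own multiset.
3. In each $P_i$, *promote* the $\lfloor\eta|P_i|\rfloor$ points farthest from $S_t$ to the next level.

If $n_i$ points ever reach level $i$, then $n_{i+1}\le N\eta\,n_i$. Hence $n_H<1$, and every point is promoted fewer than $H$ times.

The set of points farther than a given distance from a shape is defined by $j$ quadratic inequalities. Such ranges have VC-dimension $v=(jd)^{O(1)}$. With probability at least $1-\phi$, a sample of size $O((v+\log(1/\phi))/\eta^2)$ estimates the fraction of points in every range with additive error at most $\eta$ [20]. Thus we can choose $b=n^{2/H}(Njd/\delta)^{O(1)}$ so that, with probability at least $3/4$, all samples in all rounds have this accuracy.

In expectation, a fixed optimal shape for $P$ is farther than $\mathrm{opt}$ from at most $z$ points of $Q$. By Markov's inequality, this number is at most $z'$ with probability at least $\delta/2$. So, with probability at least $3/4$, every $S_t$ has cost at most $r=(1+\delta)\,\mathrm{opt}$ on its multiset.

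Assume that both events occur. All counts are integers, so in each level the number of points farther than $r$ from $S_t$ exceeds the corresponding count in $Q$ by at most $\lfloor\eta|P_i|\rfloor$. Consequently,
$$\text{at most } z' \text{ points are farther than } r \text{ from } S_t \text{ and not promoted in round } t.\tag{4}$$

Each $Q$ has at most $2bH$ distinct points, and $n^{2(jd+1)/H}=n$. All rounds together therefore take $n\,(Njd/\delta)^{O(jd^2)}$ time.

**Merging the shapes.** Write the $i$-th flat of $S_t$ as the zero set of a rational affine map $A_{i,t}:\mathbb{R}^d\to\mathbb{R}^{d-k}$ whose linear part has orthogonal rows with lengths in $[1,1+\delta]$. Then $\|A_{i,t}(p)\|$ is at most $1+\delta$ times the distance from $p$ to that flat. By rounding the entries, we find a set $X$ of $N^*$ rounds in which, for each $i$, the linear parts differ pairwise by at most $\delta$ in operator norm.

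Apply Lemma 3.2 to $\varphi_i(t)=A_{i,t}\in\mathbb{R}^D$. It gives a set $Y$ and affine maps $A_1,\dots,A_j$. To compute them, try all sets $Y$ with $h\le|Y|\le T$. For a fixed $Y$, the conclusion of the lemma is a rational linear program with $2^{O(T)}$ variables and constraints. This search takes $N^{O(T)}$ time.

Taking $Y'=Y$ shows that the linear part of $A_i$ is within $2\delta$ of that of each $A_{i,t}$ with $t\in Y$. Its $d-k$ singular values are therefore at least $1-2\delta$. Hence the zero set $F_i$ of $A_i$ is a $k$-flat, and $\operatorname{dist}(p,F_i)\le\|A_i(p)\|/(1-2\delta)$ for all $p$. The algorithm returns $S=F_1\cup\dots\cup F_j$.

Call $p\in P$ *good* if it is within distance $r$ of $S_t$ for at least $\delta|Y|$ rounds $t\in Y$. For such a point there are an index $i$ and a set $Y'\subseteq Y$ of size at least $\delta|Y|/j=2\beta|Y|$ on which $\|A_{i,t}(p)\|\le(1+\delta)r$. Since $A_i\in\operatorname{hull}_{1+\delta}(\varphi_i(Y'))$, we get
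$$\operatorname{dist}(p,S)\le\frac{(1+\delta)^3}{1-2\delta}\,\mathrm{opt}\le(1+\varepsilon)\,\mathrm{opt}.$$

A point that is not good is counted in (4) in more than $(1-\delta)|Y|-H\ge(1-2\delta)|Y|$ rounds of $Y$. The number of such points is therefore at most $z'/(1-2\delta)\le(1+\varepsilon)z$. We have proved the following.

**Theorem 3.4.** *Let $P$ consist of $n$ points in $\mathbb{R}^d$ with $B$-bit rational coordinates, let $0<\varepsilon\le1$, and let $\mathrm{opt}$ be the least cost of a union of $j$ $k$-flats with $z$ outliers. A Monte Carlo algorithm computes, with probability at least $1/2$, a union of $j$ $k$-flats that is within distance $(1+\varepsilon)\,\mathrm{opt}$ of all but at most $(1+\varepsilon)z$ points. Its running time is*
$$2^{(2/\varepsilon)^{(jd)^{O(1)}}}\cdot n\,(B+\log n)^{O(1)}.$$

## 4 Conclusions and Open Problems

Consider approximating the smallest maximum distance to $j$ hyperplanes in dimension $j$. Under ETH, a doubly exponential dependence on $j$ is necessary for a running time polynomial in the input length, and with randomization it is also sufficient. With a singly exponential dependence, the exponent of exhaustive search is nearly optimal.

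The top exponent is linear in our lower bound and polynomial in our algorithm. The gap is wider when one parameter is fixed. Are $2^{j^{O(d)}}L^{O(1)}$ and $2^{d^{O(j)}}L^{O(1)}$ both achievable for fixed $\varepsilon$? That would match parts (b) and (c) of Theorem 2.5.

A latch of capacity $M$ uses $M$ different scales, which is why our instances need long coordinates. We do not know whether the lower bound survives when the coordinates are integers bounded by a polynomial in $n$.
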